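# Learning Markov Networks from a Single Smoothed Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured classifier is often trained on one large labeled network and then applied to others. Standard generalization bounds need either many training networks, or a stability condition together with weak dependence among the labels. We show that neither is needed for *smoothed* inputs. We consider bounded-degree networks whose $d$ basis functions are perturbed by Gaussian noise of fixed variance, labeled by the MAP assignment of an unknown weight vector. From one unconstrained training network with $n$ nodes, a linear program finds weights with expected per-label error $O(dL^{3/4}/n)$ on a test network with $L$ nodes. The test network may have arbitrary hard constraints. One example of size $L$ therefore gives error $O(dL^{-1/4})$. When only the node basis functions are perturbed and $d$ is fixed, the error is $O(L^{1/2}/n)$ in two cases: for binary associative networks, and for general networks on average over a uniformly random target. For fixed $d$, no learner improves any of these three rates. The two lower bounds for general networks use a global constraint on the labels. Up to a logarithmic factor, and with an estimator that we do not claim is efficient, both worst-case upper bounds also hold under independent label noise.

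**Keywords:** Markov networks, structured classification, generalization from one example, smoothed analysis, minimax rates

## 1. Introduction

The sample size of an ordinary classification problem is unambiguous, since each label comes with its own independent example. A structured problem has two candidates: the number $m$ of training networks, and the total number $n$ of labels in them. The two can be very far apart. Taskar, Guestrin, Chatalbashev and Koller trained max-margin Markov (M³) networks on three websites, and on about thirty thousand points of a single laser map. Their generalization bound decreases with $m$, so it does not account for either experiment.

A bound that decreases with $n$ must face the fact that MAP inference is global. A tiny change in the weights can relabel most of a network, and the labels of distant nodes can be strongly dependent. London et al. (2013, 2016) obtain bounds from one example by limiting both effects, through a stability or margin condition and a weak dependence condition. Strongly coupled networks need not satisfy these conditions.

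We ask what one labeled network is worth when neither condition holds. We work in the smoothed setting of Spielman and Teng (2004): an adversary chooses the training and test networks, and their basis functions are then perturbed by independent Gaussian noise. We find that one example suffices, and we determine the rates.

| Test network ($L$ nodes) | Perturbed cliques | Target weights | Optimal per-label error | At $n=L$ |
|---|---|---|---|---|
| General, constraints allowed | all | worst case | $L^{3/4}/n$ | $L^{-1/4}$ |
| Binary associative | nodes | worst case | $L^{1/2}/n$ | $L^{-1/2}$ |
| General, constraints allowed | nodes | uniformly random | $L^{1/2}/n$ | $L^{-1/2}$ |

The rates are capped at one. They hold up to constant factors for fixed dimension, degree, number of labels, feature bound and noise variance. They assume MAP labels and a training network that is at least half unconstrained (Assumption 2.3). In particular, $n$ labels suffice for general networks of size $o(n^{4/3})$ and for associative networks of size $o(n^2)$, and in the worst case for nothing larger.

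The upper bounds have two ingredients. A smoothed training network contains many nodes whose labels are nearly tied, and these determine the weights to precision $1/n$. This alone is not enough: an error of $1/L$ in the weights can change the MAP assignment with constant probability, and that change can affect a constant fraction of the labels. Our second ingredient shows that any *individual* label tolerates a much larger error, of order $L^{-3/4}$, whatever the interactions. We then build a network from a random code with a circular symmetry on which this exponent is attained.

Sec. 2 defines the model. Sec. 3 bounds the sensitivity of MAP inference, and Sec. 4 treats estimation. We combine them in Sec. 5 and give the lower bounds in Sec. 6. Related work (Sec. 7) and discussion (Sec. 8) follow. The proofs are in the appendices.

## 2. Structured classification with smoothed inputs

Fix $K\ge2$ labels, a degree bound $q$, a feature bound $R$ and a noise level $\sigma>0$. Throughout, $c$ and $C$ denote positive constants that depend only on these four parameters and may change between occurrences. The dimension is $d\ge2$.

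**Definition 2.1 (Smoothed network)** *A* template *on $L$ nodes consists of:*

- *a set $\mathcal C$ of cliques that includes every single node, with at most $q$ nodes per clique and at most $q$ cliques per node;*
- *a nonempty output space $\mathcal Y\subseteq\{1,\dots,K\}^L$;*
- *a vector $\bar{\mathbf f}_c(\mathbf y_c)\in\mathbb R^d$ of norm at most $R$ for each clique $c$ and assignment $\mathbf y_c$.*

*A* smoothed network *is obtained by perturbing a fixed set of cliques that includes all the nodes. On these cliques,*
$$\mathbf f_c(\mathbf y_c)=\bar{\mathbf f}_c(\mathbf y_c)+\sigma\,\mathbf g_c(\mathbf y_c),$$
*where the $\mathbf g_c(\mathbf y_c)$ are independent standard Gaussian vectors in $\mathbb R^d$. On the other cliques, $\mathbf f_c=\bar{\mathbf f}_c$. The network is* fully smoothed *if every clique is perturbed.*

The degree bound applies only to the scored cliques; the set $\mathcal Y$ is arbitrary. Write $\mathbf f(\mathbf y)=\sum_c\mathbf f_c(\mathbf y_c)$. The prediction of a weight vector $\mathbf w\ne0$ is
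$$h_{\mathbf w}=\arg\max_{\mathbf y\in\mathcal Y}\ \mathbf w^\top\mathbf f(\mathbf y).$$
For fixed $\mathbf w$ it is almost surely unique. It does not depend on the length of $\mathbf w$.

Weights are taken from a closed convex cone $\mathcal W$, which is $\mathbb R^d$ except in the following case.

**Definition 2.2 (Associative network)** *A smoothed network is* associative *if $K=2$, all assignments are allowed, only the nodes are perturbed, and the following holds for every $\mathbf w\in\mathcal W$. On each clique with two or more nodes, $\mathbf w^\top\mathbf f_c$ is non-negative on the two constant assignments and zero on the rest.*

The learner sees a smoothed training network with $n$ nodes and its labels $\mathbf y=h_{\mathbf w^*}$, where $\mathbf w^*\in\mathcal W$ is an unknown unit vector. Several examples count as one network, their disjoint union. The learner is evaluated on a smoothed test network with $L$ nodes and independent noise. Its *risk* is
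$$\mathcal L=\frac1L\,\mathbf E\big[\ell^H(h_{\hat{\mathbf w}},h_{\mathbf w^*})\big],$$
where $\ell^H$ is the Hamming distance and the expectation is over both networks. The two templates need not be related. They may also be random, with arbitrary internal dependence, as long as they are independent of the noise.

Two nodes are *neighbors* if they share a clique. A node is *free* if changing its label never takes an assignment out of $\mathcal Y$. It is *interior* if it and all its neighbors are free.

**Assumption 2.3** *At least half of the training nodes are interior.*

This holds for every training network without hard constraints. We impose no such condition on the test network.

## 3. Sensitivity of MAP inference

For two weight vectors, define
$$\mathcal B(\mathbf w,\mathbf w')=\mathbf E\big[(\mathbf w'-\mathbf w)^\top\big(\mathbf f(h_{\mathbf w'})-\mathbf f(h_{\mathbf w})\big)\big].$$
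This is a sum of two regrets: the expected score that each vector loses by using the prediction of the other.

**Theorem 3.1** *Consider a smoothed network with $L$ nodes and unit vectors $\mathbf w,\mathbf w'\in\mathcal W$. Let $\delta=\|\mathbf w-\mathbf w'\|$, and let $p_v$ be the probability that $h_{\mathbf w}$ and $h_{\mathbf w'}$ differ at node $v$.*

*(a) $\ P(h_{\mathbf w}\neq h_{\mathbf w'})\le CL\delta$.*

*(b) If $\delta\le1$, then $p_v\le C\sqrt{\mathcal B(\mathbf w,\mathbf w')}$ for every $v$.*

*(c) If the network is fully smoothed, then $p_v\le CL^{3/4}\delta$ for every $v$.*

*(d) If the network is associative, then $\frac1L\sum_vp_v\le CL^{1/2}\delta$.*

**Proof:** See Appendix A. ∎

Part (a) is an isolation bound, and says nothing at $\delta=1/L$. Part (b) converts score regret into Hamming error with no margin and no factor of $L$. Part (c) follows from it because full smoothing gives $\mathcal B\le CL^{3/2}\delta^2$.

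## 4. Estimation

Let $\mathbf y^{v\to k}$ be the training assignment with the label of $v$ replaced by $k$. We call a unit vector $\mathbf w\in\mathcal W$ *locally consistent* if
$$\mathbf w^\top\big[\mathbf f(\mathbf y)-\mathbf f(\mathbf y^{v\to k})\big]\ge0\qquad\text{for every free node }v\text{ and label }k.\tag{1}$$
These are the pseudo-max constraints of Sontag et al. (2010). The target satisfies them.

There are at most $nK$ constraints. When $\mathcal W$ is given by linear inequalities, a nonzero solution can be found by linear programming, by fixing each coordinate in turn to $\pm1$. No inference is needed. The hard-margin M³ network program is almost surely feasible in our setting, and its normalized solution is also locally consistent. The noise-free bounds below therefore apply to it as well.

**Lemma 4.1** *Under Assumption 2.3 there are constants $c_1,C_1$ such that the following holds whenever $C_1d/n\le s\le1$. With probability at least $1-2e^{-c_1sn}$, every unit vector $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|>s$ violates (1) at $c_1sn$ or more nodes whose closed neighborhoods are pairwise disjoint.*

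**Proof:** See Appendix B.1. ∎

## 5. Generalization bounds

**Theorem 5.1** *Let Assumption 2.3 hold, and let $\hat{\mathbf w}$ be any locally consistent vector computed from the training data.*

*(a) If the test network is fully smoothed, then $\mathcal L\le CdL^{3/4}/n$ for every target.*

*(b) If the test network is associative, then $\mathcal L\le CdL^{1/2}/n$ for every target in $\mathcal W$.*

*(c) Let the test network be any smoothed network. If $\mathbf w^*$ is uniform on the unit sphere and independent of both networks, then the average risk is at most $C_dL^{1/2}/n$, where $C_d$ also depends on $d$.*

**Proof:** See Appendix B.2. ∎

We next allow errors in the training labels. Suppose that, given the input, the observed labels $\tilde y_v$ are independent and satisfy
$$P(\tilde y_v=y_v)\ge P(\tilde y_v=k)+\tau\qquad\text{for all }k\ne y_v,\tag{2}$$
where $\mathbf y=h_{\mathbf w^*}$ and $0<\tau\le1$. If the test labels also satisfy (2), then $h_{\mathbf w^*}$ is Bayes-optimal for the Hamming loss, and $\mathcal L$ bounds the excess per-label risk.

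**Theorem 5.2** *Let Assumption 2.3 and (2) hold, with $n\ge2$. Let $\hat{\mathbf w}$ minimize the training Hamming error over a minimum-size $n^{-2}$-net of the unit vectors of $\mathcal W$. Then parts (a) and (b) of Theorem 5.1 hold with their bounds multiplied by $\tau^{-2}\ln n$.*

**Proof:** See Appendix B.3. ∎

## 6. Lower bounds

In this section a learner may be randomized, may know both templates, and may output any labeling of the test input.

**Theorem 6.1** *Let $K=2$, $d\ge2$, $q\ge4$ and $\sigma>0$, and let $R$ be large enough in terms of $\sigma$. For infinitely many $L$ there are three test networks with $L$ nodes such that the following holds for every smoothed training network with $n$ nodes and every learner.*

*(a) On the first, which is fully smoothed, $\mathcal L\ge c\min(1,L^{3/4}/n)$ for some target.*

*(b) On the second, which is associative, $\mathcal L\ge c\min(1,L^{1/2}/n)$ for some target in $\mathcal W$.*

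*(c) On the third, the risk averaged over a uniform target is at least $c\min(1,L^{1/2}/n)$.*

*The first and third networks have only node cliques, and their output space is an error-correcting code.*

**Proof:** See Appendix C. ∎

Adding $L$ isolated free nodes to a code network makes it satisfy Assumption 2.3, and changes the lower bound by a factor of two. We can then use one template for both training and testing.

**Corollary 6.2** *Fix parameters as in Theorem 6.1. Draw $m$ training examples and a test example independently from one template on $L$ nodes that satisfies Assumption 2.3. For infinitely many $L$, the minimax risk for the worst such template is $\Theta\big(1/(mL^{1/4})\big)$ among fully smoothed networks, and $\Theta\big(1/(mL^{1/2})\big)$ among associative networks.*

These networks also show that Theorem 5.1 covers cases with no margin or no weak dependence. In the code networks, with constant probability, some assignment at Hamming distance at least $L/8$ from the optimum scores within $O(1)$ of it. In the associative network, with high probability, more than three quarters of the labels agree, and either label is equally likely to be the majority.

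## 7. Related Work

### 7.1 Generalization in structured prediction

The margin bound of Taskar et al. was refined by McAllester (2007), Cortes et al. (2016) and Mustafa et al. (2021). These bounds decrease with the number of examples. So does the distribution-free $\tilde O(d/m)$ bound of Daniely and Shalev-Shwartz (2014) for the separable case.

The closest work is that of London et al. (2013, 2016), whose bounds decrease with both the number and the size of the examples. Ciliberto et al. (2019) and Boll and Schnörr (2023) give other bounds of this kind. All depend on a measure of dependence within an example. They allow labels that no weight vector explains, which we do not. We instead assume smoothed inputs, and allow long-range dependence and unstable inference.

### 7.2 Estimation from local constraints

Sontag et al. (2010) introduced the constraints (1) and proved consistency as the number of examples grows. Samdani and Roth (2012) study related decompositions. Chatterjee (2007) and Dagan et al. (2021) estimate the parameters of an Ising model from one sample at positive temperature. Our concern is the error of the resulting MAP predictions. Condition (2) is the bounded noise model of Massart and Nédélec (2006).

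### 7.3 Disordered systems

Theorem 3.1(a) is a relative of the isolation lemma of Beier and Vöcking (2006). Gaussian integration by parts is a standard tool for disordered systems (Chatterjee, 2014), and Chatterjee (2015) combines it with positive association for the random field Ising model. The covariance comparison in part (d) is due to Newman (1980). Our code networks are variants of the random energy model of Derrida (1981), analyzed by the tilting method of Bahadur and Ranga Rao (1960). To our knowledge, the exponent $3/4$, the construction that attains it, and the resulting learning rates are new.

## 8. Discussion

With smoothed inputs and MAP labels, one bounded-degree network of size $L$ is worth about $L^{1/4}$ independent examples in the worst case, and $L^{1/2}$ if it is associative. Associativity was introduced to make inference tractable, and it turns out to improve the worst-case statistical rate as well.

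Several questions remain open.

- Our lower bounds for general networks use a global constraint. We do not know the optimal exponent for fully smoothed networks without constraints.
- When only nodes are perturbed and the network is not associative, our improved bound holds on average over targets, not for every target.
- The constant in Lemma 4.1 grows exponentially with $(R/\sigma)^2$ and rapidly with $q$. We make no claim that the dependence on $d$ is optimal.
- We do not treat misspecified models, or labels sampled from a conditional random field.

## Appendix A. Sensitivity: Proof of Theorem 3.1

Parts (a), (c) and (d) are trivial when $\delta>1$, so assume $\delta\le1$.

Let $I$ be the set of table entries $j=(c,\mathbf y_c)$, so that $|I|\le qK^qL$. Let $\phi(\mathbf y)\in\{0,1\}^I$ indicate the entries used by $\mathbf y$. Put
$$\bar{\mathbf w}=\tfrac12(\mathbf w+\mathbf w'),\qquad \mathbf u=\tfrac12(\mathbf w'-\mathbf w),\qquad \theta_j=\bar{\mathbf w}^\top\mathbf f_j,\qquad b_j=\mathbf u^\top\mathbf f_j .$$
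On perturbed entries, $\theta_j=\mathbf E\theta_j+\sigma'\xi_j$, where the $\xi_j$ are independent standard Gaussians and $\sigma'=\sigma\|\bar{\mathbf w}\|\ge\sigma/2$. Since $\mathbf w$ and $\mathbf w'$ are unit vectors, $\bar{\mathbf w}\perp\mathbf u$. Hence $\xi$ is independent of $b$. Also $\mathbf Eb_j^2\le(R^2+\sigma^2)\delta^2$.

Let $X(\mathbf y)=b^\top\phi(\mathbf y)$. Changing the label of $v$ changes $X$ by at most
$$\lambda_v=2\sum_{c\ni v}\max_{\mathbf y_c}|b_{c,\mathbf y_c}|,\qquad\text{and}\qquad \mathbf E\lambda_v\le C\delta .$$

For $\beta>0$ and $t\in[-1,1]$, define a distribution on $\mathcal Y$ by $P_t(\mathbf y)\propto\exp\{\beta(\theta+tb)^\top\phi(\mathbf y)\}$. Write $\langle\cdot\rangle_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for its moments. As $\beta\to\infty$, the distributions $P_{-1}$ and $P_1$ converge almost surely to point masses at $h_{\mathbf w}$ and $h_{\mathbf w'}$. All limits below follow by dominated convergence.

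For any function $G$ on $\mathcal Y$,
$$\frac{d}{dt}\langle G\rangle_t=\beta\,\mathrm{Cov}_t(G,X).\tag{3}$$
Let $\alpha\in\mathbb R^I$ be supported on perturbed entries. Both $\alpha$ and $G$ may depend on $b$. Gaussian integration by parts in $\xi$ gives
$$\sigma'\beta\,\mathbf E\big[\mathrm{Cov}_t(\alpha^\top\phi,G)\mid b\big]=\mathbf E\big[(\alpha^\top\xi)\langle G\rangle_t\mid b\big]\le\|\alpha\|_2\max_{\mathbf y}|G(\mathbf y)|.\tag{4}$$
In particular, for every node $v$ and label $k$,
$$\beta\,\mathbf E\big[\mathrm{Var}_t(\phi_{v,k})\mid b\big]\le1/\sigma'.\tag{5}$$

**Part (a).** The total variation distance between $P_{-1}$ and $P_1$ is at most $\frac\beta2\int_{-1}^1\langle|X-\langle X\rangle_t|\rangle_t\,dt$. Let $\mathbf y,\mathbf y'$ be independent samples of $P_t$. The integrand is at most the mean of $|X(\mathbf y)-X(\mathbf y')|$, which is at most
$$\sum_v\lambda_v\,(P_t\otimes P_t)(y_v\ne y'_v)=\sum_v\lambda_v\sum_k\mathrm{Var}_t(\phi_{v,k}).$$
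By (5), the expected distance is at most $K\sum_v\mathbf E\lambda_v/\sigma'\le CL\delta$. Let $\beta\to\infty$.

**Part (b).** By (3) and the Cauchy–Schwarz inequality,
$$\mathbf E\big|\langle\phi_{v,k}\rangle_1-\langle\phi_{v,k}\rangle_{-1}\big|\le\Big(\int_{-1}^1\beta\,\mathbf E\,\mathrm{Var}_t(\phi_{v,k})\,dt\Big)^{1/2}\Big(\int_{-1}^1\beta\,\mathbf E\,\mathrm{Var}_t(X)\,dt\Big)^{1/2}.$$
The first integral is at most $2/\sigma'$ by (5). By (3), the second equals $\mathbf E[\langle X\rangle_1-\langle X\rangle_{-1}]$, which tends to $\mathcal B(\mathbf w,\mathbf w')/2$. The sum over $k$ of the left sides tends to $2p_v$.

**Part (c).** Every entry is perturbed, so we may take $\alpha=b$ and $G=X$ in (4). This gives
$$\sigma'\beta\,\mathbf E\,\mathrm{Var}_t(X)\le\mathbf E\big[\|b\|_2\|b\|_1\big]\le|I|^{1/2}\,\mathbf E\|b\|_2^2\le CL^{3/2}\delta^2 .$$
Hence $\mathcal B(\mathbf w,\mathbf w')\le CL^{3/2}\delta^2$, and part (b) applies.

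**Part (d).** Write the labels as $0$ and $1$. The segment from $\mathbf w$ to $\mathbf w'$ lies in $\mathcal W$, so each $P_t$ is log-supermodular. By the FKG inequality (Fortuin et al., 1971), increasing functions have non-negative covariance under $P_t$. Both functions $\sum_u\lambda_uy_u\pm X$ are increasing. Therefore
$$\sum_v|\mathrm{Cov}_t(y_v,X)|\le\sum_u\lambda_u\,\mathrm{Cov}_t\Big(\sum_vy_v,\ y_u\Big).$$
Apply (4) with $\alpha^\top\phi=\sum_vy_v$ and $G=y_u$. Here $\|\alpha\|_2=\sqrt L$, so $\beta$ times the expectation of the right side is at most $\sqrt L\sum_u\mathbf E\lambda_u/\sigma'\le CL^{3/2}\delta$. Integrate (3) and let $\beta\to\infty$. ∎

## Appendix B. Estimation and generalization

### B.1 Proof of Lemma 4.1

A ball of radius three in the neighbor graph has at most $q^6$ nodes. We can therefore choose at least $n/(2q^6)$ interior nodes, called *anchors*, at pairwise distance at least four. Let $\mathcal C_v$ be the set of cliques that meet the closed neighborhood of anchor $v$. These sets are pairwise disjoint.

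Put $\theta_c=\mathbf w^{*\top}\mathbf f_c$ and $B=R+\sigma$. Let $S_k$ be the total potential of the cliques containing $v$ when $v$ has label $k$ and all its neighbors have label $1$. Call the anchor $v$ *tight* if:

1. every entry of every clique in $\mathcal C_v$ with two or more nodes has $|\theta_c(\mathbf y_c)|\le B$;
2. $\theta_u(1)>\theta_u(k)+2qB$ for each neighbor $u\neq v$ and each $k\ne1$;
3. $0<S_1-S_2\le s$, and $S_2>S_k$ for $k\ge3$.

The first two conditions concern a bounded number of independent Gaussians with bounded means, so they hold with probability at least $c$. Given those variables, the $S_k$ are independent Gaussians with variance $\sigma^2$ and bounded means. The third condition then has probability at least $cs$.

Different anchors are independent. By the Chernoff bound, the number $N$ of tight anchors is at least $csn$, except with probability $e^{-csn}$.

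Let $v$ be tight. Every neighbor of $v$ has label $1$ in $\mathbf y$, since otherwise changing it to $1$ would increase the score. Condition 3 then gives $y_v=1$. The constraint (1) for $v$ and label $2$ reads $\mathbf w^\top\Delta_v\ge0$, where, listing $v$ first,
$$\Delta_v=\sum_{c\ni v}\big[\mathbf f_c(1,1,\dots,1)-\mathbf f_c(2,1,\dots,1)\big],\qquad 0<\mathbf w^{*\top}\Delta_v\le s.$$

Now condition on all the potentials $\theta$, which determine the tight anchors. The components of the $\Delta_v$ orthogonal to $\mathbf w^*$ remain independent isotropic Gaussians. Their means have norm at most $2qR$, and their variances are at least $2\sigma^2$. So for each unit $\mathbf u\perp\mathbf w^*$, we have $P(\mathbf u^\top\Delta_v\le-1)\ge p_0$ for a constant $p_0>0$.

These events are halfspaces, a class of VC dimension at most $d$. By symmetrization and the standard VC bound (van der Vaart and Wellner, 1996), the largest deviation of their counts from their means has expectation at most $C\sqrt{dN}$. If $C_1$ is large enough, this is at most $p_0N/4$. By the bounded differences inequality, except with probability $e^{-p_0^2N/8}$, every such $\mathbf u$ has at least $p_0N/2$ tight anchors with $\mathbf u^\top\Delta_v\le-1$.

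Finally, let $\|\mathbf w-\mathbf w^*\|>s$, and write $\mathbf w=\cos\varphi\,\mathbf w^*+\sin\varphi\,\mathbf u$ with $s<\varphi\le\pi$. Consider any of the anchors just counted for $\mathbf u$. If $\varphi<\pi/2$, then $\mathbf w^\top\Delta_v\le s\cos\varphi-\sin\varphi<0$. If $\varphi\ge\pi/2$, both terms of $\mathbf w^\top\Delta_v$ are non-positive and at least one is negative. In either case (1) is violated at $v$. ∎

### B.2 Proof of Theorem 5.1

Let $\epsilon=\|\hat{\mathbf w}-\mathbf w^*\|$ and $s_0=C_1d/n$. We may assume $s_0\le1$, since otherwise the bounds are trivial. For every target, Lemma 4.1 gives
$$P(\epsilon>s)\le2e^{-c_1sn}\qquad(s_0\le s\le1).\tag{6}$$
Hence $\mathbf E\epsilon\le Cd/n$. The estimate is independent of the test noise, so parts (a) and (b) follow from Theorem 3.1(c) and (d).

For part (c), let $F(\mathbf w)=\mathbf E\max_{\mathbf y}\mathbf w^\top\mathbf f(\mathbf y)$ on the test network. This function is convex and positively homogeneous. It has subgradient $\mathbf E\,\mathbf f(h_{\mathbf w})$ at $\mathbf w\ne0$, and it is $CL$-Lipschitz in each coordinate. Define
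$$\Lambda(\mathbf w,s)=\sup\{\mathcal B(\mathbf w,\mathbf w'):\mathbf w'\neq0,\ \|\mathbf w'-\mathbf w\|\le s\}.$$

Fix $\mathbf z\ne0$, and let $D(\mathbf x)=F(\mathbf z+\mathbf x)-F(\mathbf z)-\mathbf x^\top\mathbf E\,\mathbf f(h_{\mathbf z})$. This is convex and non-negative. The subgradient inequality at $\mathbf x$ gives $\mathcal B(\mathbf z,\mathbf z+\mathbf x)\le D(2\mathbf x)$. If $\|\mathbf x\|\le2s$, then $2\mathbf x$ lies in the $\ell_1$ ball of radius $r=4s\sqrt d$, on which $D$ is largest at a vertex. Thus
$$\Lambda(\mathbf z,2s)\le\sum_{j=1}^d\big[F(\mathbf z+r\mathbf e_j)+F(\mathbf z-r\mathbf e_j)-2F(\mathbf z)\big].$$
The integral of the $j$th term over $z_j\in\mathbb R$ is $r^2$ times the total increase in the slope of $F$ along that line. It is therefore at most $CLr^2$. For a standard Gaussian $\mathbf z$, this gives $\mathbf E\Lambda(\mathbf z,2s)\le C_dLs^2$.

Take $\mathbf w^*=\mathbf z/\|\mathbf z\|$. On the event $1\le\|\mathbf z\|\le2$, homogeneity gives $\Lambda(\mathbf w^*,s)\le\Lambda(\mathbf z,2s)$. This event is independent of $\mathbf w^*$, so
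$$\mathbf E\,\Lambda(\mathbf w^*,s)\le C_dLs^2 .$$

Put $s_k=2^ks_0$, and split according to the first $k$ with $\epsilon\le s_k$. By Theorem 3.1(b) and (6), the average risk is at most
$$2e^{-c_1n}+C\,\mathbf E\sqrt{\Lambda(\mathbf w^*,s_0)}+C\sum_{k\ge1}e^{-c_1s_{k-1}n}\,\mathbf E\sqrt{\Lambda(\mathbf w^*,s_k)}\ \le\ C_d\,\frac{\sqrt L}{n}.\qquad∎$$

### B.3 Proof of Theorem 5.2

The net $\mathcal N$ has at most $(3n^2)^d$ points. By Theorem 3.1(a), with probability at least $1-C/n$, the net point nearest to $\mathbf w^*$ predicts exactly $\mathbf y$ on the training network.

Condition on the training input, and let $D_{\mathbf w}=\ell^H(h_{\mathbf w},\mathbf y)$. The training error of $\mathbf w$ minus that of $\mathbf w^*$ is a sum of $D_{\mathbf w}$ independent variables in $[-1,1]$, each with mean at least $\tau$. By Hoeffding's inequality, it is non-positive with probability at most $e^{-\tau^2D_{\mathbf w}/2}$. A union bound shows that, with probability at least $1-C/n$,
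$$D_{\hat{\mathbf w}}\le2\tau^{-2}\ln(n|\mathcal N|).$$

If $\mathbf w$ violates (1) at $v$, then $h_{\mathbf w}$ differs from $\mathbf y$ somewhere in the closed neighborhood of $v$. Otherwise, changing the label of $v$ would improve $h_{\mathbf w}$. On the event of Lemma 4.1, every net point farther than $s$ from $\mathbf w^*$ therefore has $D_{\mathbf w}\ge c_1sn$.

Take $s=C\tau^{-2}d\ln n/n$ with $C$ large; if $s>1$ there is nothing to prove. Then $\|\hat{\mathbf w}-\mathbf w^*\|\le s$ with probability at least $1-C/n$. Hence $\mathbf E\|\hat{\mathbf w}-\mathbf w^*\|\le Cs$, and Theorem 3.1(c) and (d) finish the proof. ∎

## Appendix C. Lower bounds: Proof of Theorem 6.1

### C.1 Reduction to two targets

**Lemma C.1** *Suppose two unit vectors in $\mathcal W$, at angle $\varphi\le1$, have expected per-label disagreement at least $p$ on the test network. Then every learner has risk at least $cp\min(1,1/(n\varphi))$ at some target on the arc between them.*

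**Proof** Divide the arc into $J=\lceil2Cn\varphi\rceil$ equal pieces, with $C$ from Theorem 3.1(a). By the triangle inequality, the endpoints of some piece have expected per-label disagreement at least $p/J$.

These endpoints give the same training labels with probability at least $1/2$, independently of the test input. On that event the learner, run with the same internal randomness, gives the same output for both targets. Its two risks therefore sum to at least $p/(2J)$. ∎

From now on the labels are $\pm1$. All three networks have node vectors $\bar{\mathbf f}_v(y_v)=a_vy_v\mathbf e_2$ with $|a_v|\le1$. Under the weights $\mathbf e_1+\delta\mathbf e_2$, the node potentials sum, up to an additive constant, to
$$(\eta+\delta a+\delta\eta')^\top\mathbf y,\tag{7}$$
where $\eta$ and $\eta'$ have independent $N(0,\sigma^2/2)$ coordinates.

### C.2 Associative networks

Take a 3-regular expander on $L$ nodes (Hoory et al., 2006). For an absolute constant $\rho>0$, every set of between $L/4$ and $3L/4$ nodes has at least $\rho L$ boundary edges.

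Let $a_v=1$. Give each edge the vector $J_0\mathbb 1(y_u=y_v)\mathbf e_1$ with $J_0=(2+\sigma)/\rho$, and let $\mathcal W=\{\mathbf w:w_1\ge0\}$. Write $\zeta=\eta+\delta\eta'$ with $0\le\delta\le1$. Up to a constant, the score is
$$-J_0\,\mathrm{cut}(\mathbf y)+\sum_v(\zeta_v+\delta)y_v .$$

One of the two constant assignments has non-negative score. With probability $1-o(1)$ we have $\sum_v|\zeta_v+\delta|\le(1+\sigma)L$, and then every assignment with $|\sum_vy_v|\le L/2$ has negative score. So the optimum is either *positive*, meaning $\sum_vy_v>L/2$, or *negative*, meaning $\sum_vy_v<-L/2$. At $\delta=0$ it is negative with probability $1/2-o(1)$, by symmetry.

Let $\Gamma(\zeta)$ be the maximum of $-J_0\,\mathrm{cut}(\mathbf y)+\zeta^\top\mathbf y$ over positive assignments, minus its maximum over negative ones. This function is odd and $2\sqrt L$-Lipschitz. It therefore has mean zero and, by the Gaussian Poincaré inequality, variance at most $4\sigma^2L$.

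A negative optimum requires $\Gamma\le-\delta L$. For $\delta=4\sigma/\sqrt L$, this has probability at most $1/4$. With probability at least $1/4-o(1)$, the optima at $0$ and at this $\delta$ thus differ on more than $L/2$ nodes. Lemma C.1 gives part (b).

### C.3 A code with distant near-ties

**Lemma C.2** *There are absolute constants $H,\kappa_0,p>0$ such that the following holds for all large integers $M$ and $L=M^4$. There are a set $\mathcal Y\subseteq\{\pm1\}^L$ with pairwise Hamming distances at least $L/8$ and a vector $a\in[-1,1]^L$ with this property. If $\theta$ has independent $N(0,1/16)$ coordinates, then with probability at least $p$, the maximizer $\mathbf y^\circ$ of $\theta^\top\mathbf y$ over $\mathcal Y$ has a rival $\mathbf y'\in\mathcal Y$ with*
$$\theta^\top(\mathbf y^\circ-\mathbf y')\le H,\qquad a^\top(\mathbf y'-\mathbf y^\circ)\ge\kappa_0L^{3/4}.$$

The code mixes $M$ families of words arranged on a circle. Their typical best scores fluctuate by $\sqrt L=M^2$ but vary smoothly around the circle, so their second differences are $O(1)$. The best family is therefore nearly tied with its neighbors, which differ from it by about $L/M$ in a linear statistic.

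**Proof** Constants in this proof are absolute.

*Step 1: the random code.* Split the nodes into $M$ equal groups, and let $\gamma(v)\in\mathbb Z_M$ be the group of $v$. Put $b_j=\frac12\cos(2\pi j/M)$. For $z\in\mathbb Z_M$, let $P_z$ be the product distribution on $\{\pm1\}^L$ under which $y_v$ has mean $b_{\gamma(v)-z}$. For $|b|\le\frac12$, define
$$\psi(b,x)=\ln(\cosh x+b\sinh x),\qquad \mu(b,x)=\partial_x\psi=\frac{b+\tanh x}{1+b\tanh x}.$$
Then $\frac13\operatorname{sech}^2x\le\partial_x^2\psi=1-\mu^2\le1$. Set
$$\Psi_z=\sum_v\psi(b_{\gamma(v)-z},\theta_v),\qquad U_z=\sum_v\theta_v\,\mu(b_{\gamma(v)-z},\theta_v).$$
The tilted distribution $Q_z(\mathbf y)=P_z(\mathbf y)\exp(\theta^\top\mathbf y-\Psi_z)$ is a product distribution, under which $\theta^\top\mathbf y$ has mean $U_z$.

By cyclic symmetry, $\bar\Psi=\mathbf E\Psi_z$ and $\bar U=\mathbf EU_z$ do not depend on $z$. The identity $x\mu-\psi=\int_0^xs\,\partial_s^2\psi(b,s)\,ds$ shows that $cL\le\bar U-\bar\Psi\le L/32$.

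Draw $N=\lceil e^{\bar U-\bar\Psi}\rceil$ words, independently of each other and of $\theta$. For each word, choose a uniform *phase* $z$ and then sample from $P_z$. Given their phases, two words differ independently at each node with probability at least $3/8$. They are within distance $L/8$ with probability at most $e^{-L/8}$. Since $N^2e^{-L/8}\to0$, the distance condition holds with probability $1-o(1)$.

*Step 2: typical values of $\theta$.* Let $\nabla$ denote the forward difference in $z$. The first three derivatives of $\psi$ in $b$ are bounded uniformly in $x$. For $k=1,2,3$, the variable $\nabla^k\Psi_z$ therefore has mean zero and is a sum of $L$ independent terms bounded by $CM^{-k}$. Hence $\mathbf E|\nabla^k\Psi_z|\le CM^{2-k}$. In the same way, $\mathbf E|\nabla U_z|\le CM$. Both $\Psi_0$ and $U_0$ have standard deviation at most $CM^2$.

Every function $G$ on $\mathbb Z_M$ satisfies $\max_z|G_z|\le|G_0|+\sum_z|\nabla G_z|$. By Markov's inequality, there is a constant $C_2$ such that, with probability at least $0.9$,
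$$\max_z|\Psi_z-\bar\Psi|\le C_2\sqrt L,\qquad\max_z|U_z-\bar U|\le C_2\sqrt L,\qquad\max_z|\nabla^2\Psi_z|\le C_2.\tag{8}$$
The variance of $\theta^\top\mathbf y$ under $Q_z$ lies between $\frac13\sum_v\theta_v^2\operatorname{sech}^2\theta_v$ and $\sum_v\theta_v^2$. By the law of large numbers, with probability $1-o(1)$,
$$cL\le\mathrm{Var}_{Q_z}(\theta^\top\mathbf y)\le CL\ \text{ for all }z,\qquad\sum_v|\theta_v|^3\le CL.\tag{9}$$

Let $\omega=e^{2\pi i/M}$ and $A(\mathbf y)=\sum_v\omega^{\gamma(v)}y_v$. The function $\bar\mu(b)=\mathbf E\mu(b,\theta_v)$ is odd, and its derivative is bounded below by a positive constant. The mean of $A$ under $Q_z$, averaged over $\theta$, is $\kappa L\omega^z$, where
$$\kappa=\frac1M\sum_j\omega^j\bar\mu(b_j)=\frac2M\sum_jb_j\bar\mu(b_j)\ge\kappa_0$$
for a constant $\kappa_0>0$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\big|\mathbf E_{Q_z}A-\kappa L\omega^z\big|\le L^{0.6}\ \text{ for all }z.\tag{10}$$
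Fix a $\theta$ that satisfies (8)–(10).

*Step 3: words near the top.* Define
$$Z=\frac1M\sum_ze^{\Psi_z},\qquad\pi_z=\frac{e^{\Psi_z}}{MZ},\qquad T=\ln\frac{NZ}{\sqrt L}.$$
By (8) and the choice of $N$, we have $|T-U_z|\le C\sqrt L$ for every $z$.

By (9) and the Berry–Esseen theorem, the distribution function of $\theta^\top\mathbf y$ under $Q_z$ is within $C/\sqrt L$ of the Gaussian one with the same mean and variance. Every unit interval thus has $Q_z$-probability at most $C/\sqrt L$. For a large enough constant $H$, the interval $[T,T+H]$ has $Q_z$-probability at least $2/\sqrt L$.

Undoing the tilt and summing over unit intervals gives $P_z(\theta^\top\mathbf y\ge T)\le Ce^{\Psi_z-T}/\sqrt L$. Averaging over $z$, a random word satisfies
$$P(\theta^\top\mathbf y\ge T)\le C/N.\tag{11}$$

Call a word of phase $z$ *good* if $\theta^\top\mathbf y\in[T,T+H]$ and $|A(\mathbf y)-\kappa L\omega^z|\le2L^{0.6}$. By (10) and Hoeffding's inequality, the second condition fails with $Q_z$-probability $o(L^{-1/2})$. Hence
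$$P(\text{phase }z\text{ and good})\ge\frac1M\cdot\frac{e^{\Psi_z-T-H}}{\sqrt L}=\frac{e^{-H}\pi_z}{N}.\tag{12}$$

*Step 4: two different phases.* Let $z_0$ maximize $\Psi_z$. By (8),
$$\Psi_{z_0+1}\ge2\Psi_{z_0}-\Psi_{z_0-1}-C_2\ge\Psi_{z_0}-C_2 .$$
So $\max_z\pi_z\le1/(1+e^{-C_2})$, and $\sum_{z\ne z'}\pi_z\pi_{z'}\ge1-\max_z\pi_z\ge c$.

Consider the event that exactly two words score at least $T$, both are good, and their phases differ. By (11) and (12), its probability is at least
$$\binom N2\frac{e^{-2H}c}{N^2}\Big(1-\frac CN\Big)^{N-2},$$
which is bounded below by a positive constant. On this event one of the two words is $\mathbf y^\circ$. Call the other $\mathbf y'$. Their scores differ by at most $H$. Since $|1-\omega|\ge4/M$,
$$|A(\mathbf y')-A(\mathbf y^\circ)|\ge4\kappa L/M-4L^{0.6}\ge2\kappa_0L^{3/4}.$$
So $a^\top(\mathbf y'-\mathbf y^\circ)\ge\kappa_0L^{3/4}$ for one of the four vectors $a=\pm(\operatorname{Re}\omega^{\gamma(v)})_v$ and $a=\pm(\operatorname{Im}\omega^{\gamma(v)})_v$.

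Over $\theta$ and the code, this event and the distance condition hold together with probability bounded below by a constant. Averaging fixes one code and one of the four vectors. ∎

### C.4 General networks

Use the code of Lemma C.2 as the output space, with node cliques only. In (7), write $\eta=2\sqrt2\,\sigma\theta$. With probability at least $p$, the prediction $\mathbf y^\circ$ of $\mathbf e_1$ then has a rival $\mathbf y'$ as in the lemma, whose score is lower by less than $3\sigma H$. Both words can be chosen as functions of $\eta$, so they are independent of $\eta'$. Any change in the prediction alters at least $L/8$ labels.

**Part (a).** Take $a$ from the lemma and $\delta=3\sigma H/(\kappa_0L^{3/4})$. With conditional probability $1/2$, we have $\eta'^\top(\mathbf y'-\mathbf y^\circ)\ge0$. The rival then beats $\mathbf y^\circ$ under $\mathbf e_1+\delta\mathbf e_2$. The expected per-label disagreement is thus at least $p/16$, at an angle of at most $\delta$. Lemma C.1 gives the bound.

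**Part (c).** Take $a=0$ and $\delta=7H/\sqrt L$. The centered Gaussian $\eta'^\top(\mathbf y'-\mathbf y^\circ)$ has standard deviation at least $\s\sqrt L/2$. It exceeds $\sigma\sqrt L/2$ with conditional probability at least $1/7$, and the rival then wins. So the expected per-label disagreement at angle $\varphi=\arctan\delta$ is at least $p/56$.

This template is zero, so the law of the test input is invariant under rotations of $\mathbb R^d$. Expected disagreement therefore depends only on the angle. With $J$ as in Lemma C.1, it is at least $p/(56J)$ for every pair of targets at angle $\varphi/J$. Draw such a pair uniformly at random, so that each of its members is a uniform target. The proof of Lemma C.1 then bounds the average risk below by $p/(224J)\ge c\min(1,\sqrt L/n)$. ∎

## References

R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

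R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

B. Boll and C. Schnörr. On certified generalization in structured prediction. arXiv:2306.09112, 2023.

S. Chatterjee. Estimation in spin glasses: A first step. *Annals of Statistics*, 35, 2007.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. *Communications in Mathematical Physics*, 337, 2015.

C. Ciliberto, F. Bach, and A. Rudi. Localized structured prediction. In *NeurIPS*, 2019.

C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. In *STOC*, 2021.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

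B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22, 1971.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *Journal of Machine Learning Research*, 17, 2016.

B. London, B. Huang, B. Taskar, and L. Getoor. Collective stability in structured prediction: Generalization from one example. In *ICML*, 2013.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

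W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. In *IJCAI*, 2021.

C. M. Newman. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74, 1980.

R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *ICML*, 2012.

D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

B. Taskar, C. Guestrin, V. Chatalbashev, and D. Koller. Max-margin Markov networks. Manuscript.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
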